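\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of two lower bounds for the smallest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Xu's two lower bounds for the smallest singular value $\sigma_n$ of a nonsingular complex matrix of order $n\geqslant2$. These bounds are built from a single function of two variables, and one use of the arithmetic-geometric mean inequality shows that it maps $[0,\sigma_n)^2$ into $(0,\sigma_n)$. The earlier bounds of Yu and Gu, of Zou, and of Lin and Xie are not assumed, and follow from the same argument.
\end{abstract}

\end{frontmatter}

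\section{Introduction}

Throughout, $A$ is a nonsingular $n\times n$ complex matrix with $n\geqslant2$, and $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$ are its singular values. We write $A^H$ for its conjugate transpose and $\|A\|_F$ for its Frobenius norm. Since $A^HA$ has eigenvalues $\sigma_1^2,\ldots,\sigma_n^2$,
\[
\|A\|_F^2=\sum_{i=1}^n\sigma_i^2,\qquad
\det(A^HA-s^2I_n)=\prod_{i=1}^n(\sigma_i^2-s^2).
\]

Several estimates of $\sigma_n$ use only these quantities. Yu and Gu \cite{YuGu} proved that $\sigma_n\geqslant l$, and Zou \cite{Zou} that $\sigma_n\geqslant l_0$, where
\[
l=|\det A|\left(\frac{n-1}{\|A\|_F^2}\right)^{(n-1)/2},\qquad
l_0=|\det A|\left(\frac{n-1}{\|A\|_F^2-l^2}\right)^{(n-1)/2}.
\]
Lin and Xie \cite{LinXie} then obtained $\sigma_n\geqslant a>l_0$, with $a$ the least positive root of
\begin{equation}\label{eq:a}
x^2\left(\|A\|_F^2-x^2\right)^{n-1}=(n-1)^{n-1}|\det A|^2 .
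\end{equation}
Xu \cite{Xu1} found two further bounds by shifting $A^HA$ by $l_0^2I_n$. One is an explicit number $l_1$. The other is the limit $b$ of an increasing sequence, and is also the least positive solution of a fixed point equation.

The proof in \cite{Xu1} has four stages. It first derives $l_0<\sigma_n$ from results quoted from \cite{Zou}. It next applies the arithmetic-geometric mean inequality to the shifted squares of the singular values, and reaches an estimate with $\sigma_n$ on both sides. An induction on this estimate controls the sequence, and a second induction compares the sequence with the least solution.

In this paper we prove Theorems 1--3 of \cite{Xu1} in full, under the same numbers. We keep Xu's use of the mean inequality, but leave both the shift and the trial value free in the interval $[0,\sigma_n)$. The resulting estimate is strict, so its output is always an admissible input. This one fact places $l$, $l_0$, $l_1$ and every term of the sequence below $\sigma_n$, and neither the preliminary stage nor the quoted results are needed. The second induction also disappears, because the sequence itself cuts $[0,b)$ into intervals that contain no solution.

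\section{Main results}

Define
\[
g(s,x)=\left(s^2+|\det(s^2I_n-A^HA)|
\left(\frac{n-1}{\|A\|_F^2-(n-1)s^2-x^2}\right)^{n-1}\right)^{1/2}.
\]

\begin{lem}\label{lem}
If $s,x\in[0,\sigma_n)$, then $g(s,x)$ is well defined and
\[
s<g(s,x)<\sigma_n .
\]
\end{lem}

\begin{proof}
Put $d_i=\sigma_i^2-s^2>0$. The determinant in $g$ has modulus $d_1\cdots d_n$, and the denominator is
\begin{equation}\label{eq:den}
d_1+\cdots+d_{n-1}+(\sigma_n^2-x^2).
\end{equation}
As $x<\sigma_n$, this is strictly greater than $d_1+\cdots+d_{n-1}$. Hence, by the arithmetic-geometric mean inequality,
\[
0<g(s,x)^2-s^2
<d_1\cdots d_n\left(\frac{n-1}{d_1+\cdots+d_{n-1}}\right)^{n-1}
\leqslant d_n=\sigma_n^2-s^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm1}
For every nonsingular $A$ of order $n\geqslant2$, the number
\[
l_1=\left(l_0^2+|\det(l_0^2I_n-A^HA)|
\left(\frac{n-1}{\|A\|_F^2-nl_0^2}\right)^{n-1}\right)^{1/2}
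\]
satisfies $0<l_0<l_1<\sigma_n$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem} in turn to $l=g(0,0)$, $l_0=g(0,l)$ and $l_1=g(l_0,l_0)$.
\end{proof}

Now set
\[
f(x)=g(l_0,x),\qquad b_0=0,\qquad b_{k+1}=f(b_k)\quad(k\geqslant0).
\]
The function $f$ and the numbers $b_1,b_2,\ldots$ are exactly those of \cite{Xu1}.

\begin{thm}\label{thm2}
For every nonsingular $A$ of order $n\geqslant2$, we have $0<b_k<b_{k+1}<\sigma_n$ for all $k\geqslant1$. In particular, $b=\lim_{k\to\infty}b_k$ exists and $0<b\leqslant\sigma_n$.
\end{thm}

\begin{proof}
Since $l_0<\sigma_n$, Lemma \ref{lem} shows that $f$ maps $[0,\sigma_n)$ into $(0,\sigma_n)$, so $b_k\in(0,\sigma_n)$ for $k\geqslant1$. The determinant in $f$ is a nonzero constant, and the denominator \eqref{eq:den} is positive and strictly decreasing for $0\leqslant x\leqslant\sigma_n$. Thus $f$ is continuous and strictly increasing on $[0,\sigma_n]$. Applying $f$ to $b_0<b_1$ a total of $k$ times gives $b_k<b_{k+1}$.
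\end{proof}

\begin{thm}\label{thm3}
For every nonsingular $A$ of order $n\geqslant2$, the lower bound $b$ of Theorem \ref{thm2} is the least positive solution of $x=f(x)$.
\end{thm}

\begin{proof}
By continuity, $f(b)=b$. Any $x\in[0,b)$ lies in some interval $[b_k,b_{k+1})$, and then $f(x)\geqslant f(b_k)=b_{k+1}>x$.
\end{proof}

This completes the proof of Xu's results. The next two remarks compare the bounds.

\begin{rem}
Lemma \ref{lem} gives $l_0<b_1$. Applying $f$ to $0<l_0<b_1$ yields $b_1<l_1<b_2$, so that
\[
l_0<b_1<l_1<b_2<b_3<\cdots<b\leqslant\sigma_n .
\]
\end{rem}

\begin{rem}
The proofs of Theorems \ref{thm2} and \ref{thm3} remain valid with any $s\in[0,\sigma_n)$ in place of $l_0$. For $s=0$ the sequence begins $0,l,l_0$, and on $(0,\sigma_n]$ the equation $x=g(0,x)$ is equivalent to \eqref{eq:a}. We recover $l<l_0<a\leqslant\sigma_n$, which contains the bounds of \cite{YuGu,Zou,LinXie} stated above.
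\end{rem}

\section{Numerical examples}

The first example shows that the inequality $b\leqslant\sigma_n$ cannot be made strict, and that $l_1$ can be smaller than $a$.

\begin{ex}
For $A=I_2$ we have $l^2=1/2$, $l_0^2=2/3$ and
\[
f(x)^2=\frac23+\frac{1}{12-9x^2}.
\]
Hence $l_1^2=5/6$ and $b_k^2=3k/(3k+1)$, so $l_1<a=b=\sigma_2=1$.
\end{ex}

In the second example both of Xu's bounds exceed $a$.

\begin{ex}
For $A=\operatorname{diag}(3,2,1)$ we have $\sigma_3=1$ and, to four decimal places,
\[
l=0.8571,\qquad l_0=0.9046,\qquad a=0.9112,
\]
\[
b_1=0.9706,\qquad l_1=0.9799,\qquad b_2=0.9815,\qquad b=0.9818 .
\]
\end{ex}

\section{Acknowledgments}

The bounds $l_1$ and $b$, and the idea of applying the mean inequality to the numbers $d_i$, are due to Xu \cite{Xu1}. The estimate $g(s,0)\leqslant\sigma_n$ for $0\leqslant s\leqslant\sigma_n$ appears in his later paper \cite{Xu2}, where it is used for a different iteration. Reaching the least fixed point of an increasing map by iterating from the bottom is a standard device, familiar from Kleene's fixed point theorem. The contribution of this paper is the shorter derivation through the strict two-variable estimate of Lemma \ref{lem}.

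\end{document}
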